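# A Short Proof of Input-to-State Stability for MPC with Infeasible References under Regular Terminal Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Batkovic, Ali, Falcone and Zanon state that Model Predictive Control (MPC) of a linear time-varying system with quadratic costs is Input-to-State Stable (ISS) around the optimal feasible trajectory, even if the reference violates the dynamics. Their argument uses uniform bounds, including an exact penalty, that are not among their hypotheses. We show that the statement is false without an additional hypothesis. With such bounds assumed explicitly, we derive ISS with respect to the error in the terminal conditions from one inequality, applied twice. This error can be replaced by the distance between the reference and the optimal trajectory if the multipliers are bounded and the terminal decrease condition holds in a fixed neighborhood of that trajectory. The uniform bounds need not be assumed if the constraint set, reference and multipliers are bounded and the terminal sets are ellipsoids of a common positive radius in the terminal-cost norm.

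## I. Introduction

The classical stability theory of tracking MPC requires a reference that the system can follow [2]. References supplied by a planner often respect the constraints but not the dynamics. One then asks whether the closed loop stays near the best trajectory that can be followed.

Unreachable set points were treated in [3]. For time-varying problems without terminal conditions, practical stability for long horizons was obtained in [4], [5]. The main theorem of [1] (Theorem 3 in the arXiv numbering; see [6] for an application) concerns a fixed horizon and terminal conditions built on the infeasible reference, and asserts ISS. Its proof establishes two lemmas on rotated problems and the stability of an ideal controller. It then passes between four cost expressions, distinguishes two cases, and invokes the ISS-Lyapunov theory of [7].

We make two contributions. The first is a shorter proof. We evaluate the rotated cost on the plan that the controller actually computes. This cost differs from the one being minimized by an affine function of the terminal state, so the plan is nearly optimal for it. That single estimate gives both Lyapunov inequalities, and averaging turns them into an explicit ISS bound. We need no second-order optimality conditions, no stability theorem for the ideal controller, and no external ISS theorem.

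The second contribution concerns the statement, which cannot be proved exactly as printed: Example 1 satisfies its hypotheses and diverges. Theorem 1 therefore adds Assumption 4, our formulation of the bounds used implicitly in [1]. It keeps arbitrary horizons, time-varying dynamics, nonconvex constraints and general comparison functions, and it does not require a small input. Theorem 2 removes Assumption 4 for bounded problems with ellipsoidal terminal sets.

The ingredients have precedents. Cost rotation comes from [8], [9], and the role of the multiplier in the terminal cost from [10], [11]. The ideal problem and the use of an exact penalty in this setting are from [1]. Using the cost of a suboptimal plan as a Lyapunov function goes back to [12], and the effect of suboptimality on ISS is studied in [13]. The feasibility margin in Theorem 2 is a standard device in inherent robustness [14].

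Section II introduces the controller and an estimate for scalar sequences. Section III contains the stability proofs, Section IV gives two counterexamples, and Section V concludes.

## II. Preliminaries

We study the system
$$x_{k+1}=f_k(x_k,u_k)=A_kx_k+B_ku_k \tag{1}$$
with constraint set $\mathcal Z=\{(x,u):h(x,u)\le0\}$, which need not be convex. Let $W$ and $P$ be symmetric positive-definite matrices. For states we write $\langle x,x'\rangle=x^\top Px'$ and $|x|^2=\langle x,x\rangle$. Distances, diameters and balls refer to this norm. For state-input pairs we write $\|y\|_W^2=y^\top Wy$. Given a reference $r_n=(r^x_n,r^u_n)$, the stage cost is
$$q_n(x,u)=\|(x,u)-r_n\|_W^2 .$$

A *plan* at time $k$ is a sequence $z=(\xi_k,\nu_k,\dots,\xi_{k+N-1},\nu_{k+N-1},\xi_{k+N})$ with $\xi_k=x_k$, $\xi_{n+1}=f_n(\xi_n,\nu_n)$ and $(\xi_n,\nu_n)\in\mathcal Z$. We denote its end point $\xi_{k+N}$ by $E(z)$. The MPC problem is
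$$\min_{\text{plans }z}\ C_k(z):=\sum_{n=k}^{k+N-1}q_n(\xi_n,\nu_n)+|E(z)-c_{k+N}|^2\quad\text{s.t. } E(z)\in\mathcal X^{\rm f}_{k+N}. \tag{2}$$
Here $c_n$ is the center of the terminal cost, and $\mathcal X^{\rm f}_n$ is a terminal set built around a terminal reference $x^{\rm f}_n$. A plan is *feasible* if it satisfies the terminal constraint. From an initial time $k_0$ onward, the controller applies the first input of any minimizer $z_k^\star$. The *practical* MPC of [1] uses $c_n=x^{\rm f}_n=r^x_n$.

The following is an explicit version of the usual ISS-Lyapunov implication [7].

**Proposition 1.** *Let $\alpha_1,\alpha_2\in\mathcal K_\infty$ and $\sigma\ge0$. Suppose that nonnegative numbers $a_k,e_k$ satisfy, for $k\ge k_0$,*
$$\alpha_1(e_k)\le a_k\le\alpha_2(e_k)+\sigma,\qquad a_{k+1}\le a_k-\alpha_1(e_k)+\sigma. \tag{3}$$
*Then, with $\chi(s):=\alpha_1^{-1}\big(\alpha_2(\alpha_1^{-1}(s))+2s\big)$,*
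$$e_k\le\chi\Big(\frac{2\alpha_2(e_{k_0})}{k-k_0+1}\Big)+\chi(2\sigma).$$

*Proof.* Take $k_0=0$ and fix $k$. Summing (3) gives $\sum_{j=0}^k\alpha_1(e_j)\le\alpha_2(e_0)+(k+1)\sigma$. Hence there is a last $j\le k$ with
$$\alpha_1(e_j)\le s:=\frac{\alpha_2(e_0)}{k+1}+\sigma .$$
For $j<i\le k$ we have $\alpha_1(e_i)>\sigma$, so $a_{i+1}\le a_i$. Thus $\alpha_1(e_k)\le a_k\le a_j+\sigma\le\alpha_2(\alpha_1^{-1}(s))+2s$, that is, $e_k\le\chi(s)$. Finally, use $\chi(t+t')\le\chi(2t)+\chi(2t')$. ∎

## III. Optimal Feasible Reference

As in [1], let $y^{\rm r}_n=(x^{\rm r}_n,u^{\rm r}_n)$ be the limit, as $M\to\infty$, of the trajectories from $x_0$ that minimize $\sum_{n<M}q_n(\xi_n,\nu_n)+|\xi_M-r^x_M|^2$ subject to the dynamics and $\mathcal Z$. Let $\lambda_n$ be the multipliers of the initial condition and the dynamics. We wish to bound
$$e_k:=|x_k-x^{\rm r}_k|.$$

### A. Ideal MPC and Rotated Costs

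The *ideal* MPC of [1] is Problem (2) with a terminal set $\mathcal X_n$ built around $x^{\rm f}_n=x^{\rm r}_n$, and with $c_n$ equal to
$$\tilde x_n:=x^{\rm r}_n+\tfrac12P^{-1}\lambda_n .$$
Its rotated terminal cost is $|x-x^{\rm r}_n|^2$, and the rotated stage cost is
$$\bar q_n(x,u):=q_n(x,u)-q_n(y_n^{\rm r})+\lambda_n^\top(x-x^{\rm r}_n)-\lambda_{n+1}^\top\big(f_n(x,u)-x^{\rm r}_{n+1}\big). \tag{4}$$
The rotated cost of a plan is therefore
$$J_k(z):=\sum_{n=k}^{k+N-1}\bar q_n(\xi_n,\nu_n)+|E(z)-x^{\rm r}_{k+N}|^2 .$$
The multiplier terms telescope to $-\lambda_{k+N}^\top E(z)$ plus a constant. Expanding the two terminal costs then gives
$$J_k(z)=C_k(z)+2\langle c_{k+N}-\tilde x_{k+N},E(z)\rangle+\text{const}, \tag{5}$$
where the constant is the same for all plans at time $k$.

The next two assumptions are hypotheses of [1, Theorem 3].

**Assumption 1 (Positive rotated cost).** There is $\alpha_1\in\mathcal K_\infty$ such that $\bar q_n(x,u)\ge\alpha_1(|x-x^{\rm r}_n|)$ for all $n$ and all $(x,u)\in\mathcal Z$.

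**Assumption 2 (Terminal control law).** There are control laws $\kappa_n$, with $g_n(x):=f_n(x,\kappa_n(x))$, such that $g_n(\mathcal X_n)\subseteq\mathcal X_{n+1}$ and
$$(x,\kappa_n(x))\in\mathcal Z,\qquad \bar q_n(x,\kappa_n(x))+|g_n(x)-x^{\rm r}_{n+1}|^2\le|x-x^{\rm r}_n|^2 \tag{6}$$
for all $x\in\mathcal X_n\cup\mathcal X^{\rm f}_n$.

**Remark 1.** In [1], condition (6) is printed without a restriction on $x$ and is applied on both terminal sets. Assumption 1 is automatic when $h$ is convex and differentiable. Indeed, let $\mu_n\ge0$ be the multipliers of $h$. Stationarity, convexity and complementarity give, for $y\in\mathcal Z$,
$$\bar q_n(y)-\|y-y^{\rm r}_n\|_W^2=-\mu_n^\top h'(y^{\rm r}_n)(y-y^{\rm r}_n)\ge-\mu_n^\top h(y)\ge0 .$$

Our Lyapunov sequence is $a_k:=J_k(z^\star_k)$. Let $\hat z_{k+1}$ be the *shifted plan*, obtained by deleting the first stage of $z_k^\star$ and appending one step of $\kappa_{k+N}$. By Assumptions 1 and 2, it is a plan at time $k+1$, not necessarily feasible, and
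$$0\le J_{k+1}(\hat z_{k+1})\le a_k-\alpha_1(e_k). \tag{7}$$

### B. Practical MPC and ISS

The input of the closed loop is the deviation of the terminal data from their ideal values. Its size is
$$\delta:=\sup_{n\ge k_0+N}\max\big\{|x^{\rm f}_n-x^{\rm r}_n|,\ |c_n-\tilde x_n|\big\}.$$
As in [1], zero input corresponds to the ideal MPC. The closed loop is *ISS* if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that, whenever $\delta<\infty$,
$$e_k\le\beta(e_{k_0},k-k_0)+\gamma(\delta),\qquad k\ge k_0. \tag{8}$$
These functions, like the functions and constants in our assumptions, must be common to all initial times, initial states and terminal data under consideration.

**Assumption 3 (Recursive feasibility).** Problem (2) and the ideal problem both have a solution at every state of the closed loop generated by (2).

This is again a hypothesis of [1, Theorem 3]. The following assumption is the one we add.

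**Assumption 4 (Uniform bounds).** There are $D,L\ge0$ and $\omega,\alpha_2\in\mathcal K_\infty$ such that the following hold along the closed loop, for $k\ge k_0$ and $n=k+N$.

- **a) Terminal sets.** The set $\mathcal X_n^{\rm f}$ has diameter at most $D$. Every point of $\mathcal X_n$ is within $\omega(\delta)$ of $\mathcal X^{\rm f}_n$, and every point of $g_n(\mathcal X^{\rm f}_n)$ is within $\omega(\delta)$ of $\mathcal X^{\rm f}_{n+1}$.
- **b) Exact penalty.** Every plan $z$ satisfies $C_k(z_k^\star)\le C_k(z)+L\operatorname{dist}(E(z),\mathcal X^{\rm f}_n)$.
- **c) Ideal value.** The solution $z^{\rm i}_k$ of the ideal problem satisfies $J_k(z^{\rm i}_k)\le\alpha_2(e_k)$.

**Remark 2.** Part c) is the usual weak controllability bound [2], and is used in the proofs in [1]. Parts a) and b) account for three other steps there:

- Differences of terminal costs are bounded independently of the terminal state.
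- The ideal solution is treated as a competitor in the practical problem.
- A violated terminal constraint is replaced by an exact penalty, whose size is not estimated. The penalty in [1] is on the ideal constraint, whereas ours is on that of (2).

If the terminal sets are closed balls of a common radius $\rho\ge0$ around $x_n^{\rm r}$ and $x_n^{\rm f}$, then (6) gives a) with $D=2\rho$ and $\omega(\delta)=2\delta$. If $\mathcal X^{\rm f}_n=\mathcal X_n+x^{\rm f}_n-x^{\rm r}_n$, the diameters are bounded, and the $g_n$ are $\ell$-Lipschitz, then a) holds with $\omega(\delta)=(1+\ell)\delta$.

**Theorem 1.** *Under Assumptions 1–4, system (1) in closed loop with the MPC (2) is ISS.*

*Proof.* Let $z$ be any plan at time $k$ that ends within $\omega(\delta)$ of $\mathcal X^{\rm f}_{k+N}$. By (5) and Assumption 4 a), b),
$$\begin{aligned}a_k-J_k(z)&=C_k(z^\star_k)-C_k(z)+2\big\langle c_{k+N}-\tilde x_{k+N},\,E(z_k^\star)-E(z)\big\rangle\\&\le L\omega(\delta)+2\delta\big(D+\omega(\delta)\big)=:\sigma(\delta).\end{aligned} \tag{9}$$
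By a), this applies to $z_k^{\rm i}$ at time $k$ and to $\hat z_{k+1}$ at time $k+1$. With c) and (7), we obtain
$$\alpha_1(e_k)\le a_k\le\alpha_2(e_k)+\sigma(\delta),\qquad a_{k+1}\le a_k-\alpha_1(e_k)+\sigma(\delta).$$
Proposition 1 gives (8) with $\beta(s,t)=\chi\big(2\alpha_2(s)/(t+1)\big)$ and $\gamma(\delta)=\chi(2\sigma(\delta))$. ∎

For the ideal MPC, both comparison plans are feasible and (9) holds with $\sigma=0$, without a) or b). Its asymptotic stability under c) is thus a by-product of the proof.

**Remark 3.** Parts a) and b) serve only to establish (9) for the two comparison plans. Inequalities (15) and (16) of [1] assert that $a_k\le J_k(z^{\rm i}_k)+\sigma$ and $J_{k+1}(z^{\rm i}_{k+1})\le J_{k+1}(\hat z_{k+1})$. These imply both instances of (9), with the $\sigma$ of [1]. Hence any other hypothesis that justifies those steps can replace a) and b) here.

For the practical MPC, [1] measures the input through $r-y^{\rm r}$ alone, whereas $\delta$ also involves $\lambda$. The multiplier cannot simply be ignored (Example 2), but it can be bounded in terms of
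$$\Delta:=\sup_{n\ge k_0+N}\|r_n-y^{\rm r}_n\|_W .$$

**Corollary 1.** *Consider the practical MPC under Assumption 1. Suppose that $(\lambda_n)$ is bounded and that, for some $\rho>0$, condition (6) holds whenever $|x-x^{\rm r}_n|\le\rho$. Then $\delta\le\eta(\Delta)$ for some $\eta\in\mathcal K_\infty$ depending only on $\alpha_1,\rho,P,W$. In particular, under Assumptions 1–4, estimate (8) holds with $\gamma(\eta(\Delta))$ in place of $\gamma(\delta)$.*

*Proof.* Put $m_n=\frac12P^{-1}\lambda_n$ and $\Lambda=\sup_{n\ge k_0+N}|m_n|$. Fix $n\ge k_0+N$ and $s\in(0,\rho]$, and let $T=T(s)=\lceil s^2/\alpha_1(s/2)\rceil$. Choose $v$ with $|v|=s$ and $\langle m_n,v\rangle=s|m_n|$, and apply the terminal control law for $T$ steps from $x_n^{\rm r}+v$.

By (6), the distance to $x^{\rm r}$ does not increase, and the rotated stage costs sum to at most $s^2$. By Assumption 1 and the choice of $T$, the final distance is at most $s/2$. Summing (4), with $q_j\ge0$ and $q_j(y_j^{\rm r})\le\Delta^2$, gives
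$$s^2\ge-T\Delta^2+2s|m_n|-s\Lambda .$$
Taking the supremum over $n$, we find
$$\Lambda\le F(\Delta):=\inf_{0<s\le\rho}\big(s+T(s)\Delta^2/s\big).$$
The function $F$ is nondecreasing, concave in $\Delta^2$, and tends to $F(0)=0$ as $\Delta\to0$, so it is continuous. Choose $K>0$ with $|x|\le K\|(x,u)\|_W$ for all $(x,u)$. Then $\delta\le K\Delta+F(\Delta)=:\eta(\Delta)$. ∎

### C. Ellipsoidal Terminal Sets

The decrease inequality for $a_k$ does not involve the ideal solution. This lets us dispense with Assumption 4 for terminal sets of the shape used in the simulations of [1].

**Theorem 2.** *Let Assumptions 1–3 hold, and let $\mathcal Z$, $(r_n)$ and $(\lambda_n)$ be bounded. Let $\mathcal X_n$ and $\mathcal X^{\rm f}_n$ be the closed balls of a fixed radius $\rho>0$ around $x^{\rm r}_n$ and $x^{\rm f}_n$. Then the closed loop is ISS. For the practical MPC, this also holds with $\Delta$ in place of $\delta$.*

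*Proof.* Let $\delta_0=\min\{\rho/2,\ \alpha_1(\rho/2)/(4\rho)\}$. Since $\mathcal Z$ is bounded, $e_k\le R$ for a constant $R$. Adding $R\delta/\delta_0$ to the gain covers the case $\delta>\delta_0$, so let $\delta\le\delta_0$.

Summing (4) shows that $J_k\le M$ on feasible plans, for a uniform constant $M\ge\rho^2$. By (5) and the optimality of $z_k^\star$,
$$a_k\le J_k(z)+4\rho\delta\qquad\text{for every feasible plan }z. \tag{10}$$

The shifted plan is feasible. To see this, let $s=|E(z_k^\star)-x^{\rm r}_{k+N}|\le\rho+\delta$. Either $s\le\rho-\delta$, or $\alpha_1(s)\ge\alpha_1(\rho/2)\ge4\rho\delta$. In both cases (6) gives
$$|E(\hat z_{k+1})-x^{\rm r}_{k+N+1}|^2\le s^2-\alpha_1(s)\le(\rho-\delta)^2,$$
so $E(\hat z_{k+1})\in\mathcal X^{\rm f}_{k+N+1}$.

If $e_k\le\rho/2$, then $N$ steps of the terminal control law give a feasible plan with $J_k\le e_k^2$. Otherwise $a_k\le M\le4Me_k^2/\rho^2$. Thus (7) and (10) yield (3) with $\alpha_2(s)=4Ms^2/\rho^2$ and $\sigma=4\rho\delta$, and Proposition 1 applies. The last claim follows from the bound $\delta\le\eta(\Delta)$ in Corollary 1. ∎

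## IV. Examples

Both examples use the unconstrained system
$$x^{(1)}_{k+1}=u_k,\qquad x^{(2)}_{k+1}=\varepsilon_kx^{(1)}_k,\qquad 0<\varepsilon_k\le1,$$
with $x_0=0$, $r^u_n=0$, $W=I$ and $P=\operatorname{diag}(2,1)$. The terminal sets are closed balls of radius $\rho$ around $x_n^{\rm r}$ and $r_n^x$.

By stationarity, $\bar q_n(y)=\|y-y^{\rm r}_n\|_W^2$, so Assumption 1 holds. Take $\kappa_n\equiv u^{\rm r}_n$ and write $x-x^{\rm r}_n=(v_1,v_2)$. Then (6) reads
$$v_1^2+v_2^2+\varepsilon_n^2v_1^2\le2v_1^2+v_2^2 .$$
This is true for every $x$, so Assumption 2 holds as well.

**Example 1 (An additional hypothesis is necessary).** Let $N=2$, $\varepsilon_n=4^{-n}$ and $r^x_n=(0,b_n)$, with $(b_n)$ bounded. Every state can be reached in two steps, so both MPC problems are always feasible. All hypotheses of [1, Theorem 3] are satisfied.

The problem defining $y^{\rm r}$ separates over the inputs, and gives
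$$u^{\rm r}_n=\frac{\varepsilon_{n+1}b_{n+2}}{2+\varepsilon_{n+1}^2},\qquad\lambda_n^{(2)}=2\big(b_n-x_n^{{\rm r},(2)}\big),\qquad\lambda^{(1)}_n=\varepsilon_n\lambda^{(2)}_{n+1}-2x_n^{{\rm r},(1)} .$$
Hence $\delta$ and $\Delta$ are finite. However, the terminal constraint of the practical MPC forces
$$x^{(1)}_{k+1}=u_k\ge4^{k+1}(b_{k+2}-\rho).$$
For $\rho=0$ and $b_n=2^{-n}$, both $r_n-y_n^{\rm r}$ and $\lambda_n$ decay exponentially, while $x_{k+1}^{(1)}\ge2^k$. The closed loop is not ISS.

Part a) of Assumption 4 holds by Remark 2. Part c) holds with $\alpha_2(s)=s^2$, because $\kappa_n$ reaches $x^{\rm r}$ in two steps. So b) cannot be dropped from Theorem 1. The state also diverges for $\rho=1/2$ and $b_n=1$, so the boundedness of $\mathcal Z$ cannot be dropped from Theorem 2.

**Example 2 (The multiplier matters).** Let $N=1$, $\varepsilon_n=1$ and $\rho=2$. Take $r^x_1=(1,0)$, $r^x_2=(0,2)$, and $r_n^x=0$ otherwise. The input $u^{\rm r}_0=1$ minimizes $u^2+(u-1)^2+(u-2)^2$, and all later optimal inputs vanish. Thus $e_0=0$ and $y^{\rm r}_1=r_1$: at time $0$, both the state and the terminal reference are exact.

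Nevertheless $\lambda_1=(2,0)$, and the practical MPC minimizes $u^2+2(u-1)^2$. It applies $u_0=2/3$, so $e_1>0$. Both MPC problems remain feasible at all times. A Lyapunov decrease whose error term depends only on $r_{k+N}-y^{\rm r}_{k+N}$, as in (14)–(15) of [1], is therefore impossible. The input must include either the multiplier, as $\delta$ does, or later reference errors, as $\Delta$ does.

## V. Conclusions

For linear time-varying systems with quadratic costs, the ISS theorem of [1] follows from one near-optimality estimate once the uniform bounds of Assumption 4 are made explicit. Some additional hypothesis is unavoidable. For bounded problems with ellipsoidal terminal sets of positive radius, the same argument works without Assumption 4. We have not determined the weakest condition on the terminal sets under which ISS holds.
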